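# Low-rank fine-tuning with arbitrary pre-trained features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dayi and Chen model LoRA by a teacher that differs from a known two-layer network, of width $k$ and input dimension $d$, by a rank-1 matrix of norm $\xi$. They show that online SGD finds the direction of this matrix to accuracy $\varepsilon$ in two cases. It takes $\tilde O(dk^4/\varepsilon^4)$ steps for orthonormal features and $\xi$ a small multiple of $\sqrt k$, and $\tilde O(dk^3/\varepsilon^4)$ steps for angularly separated features and $\xi=1$.

We prove that the same algorithm needs no assumption on the geometry of the features. For any unit-norm features and any $\xi=O(\sqrt k)$, it converges in $\tilde O(dk^2/\varepsilon)$ steps with constant probability over its initialization. The factor $dk^2$ cannot be improved by any choice of step sizes. For orthonormal features and standard activations, the bound drops to $\tilde O(d/\varepsilon)$. Finally, we show that their conjecture on worst-case perturbations holds for orthonormal features, but fails for correlational statistical query algorithms when the features are only separated.

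## 1 Introduction

Low-rank adaptation (LoRA) [H+22] fine-tunes a pre-trained network by learning a low-rank correction to its weights. Early analyses of its training linearized the network around the pre-trained weights [M+23, JLR24]. Dayi and Chen [DC24] proposed a student-teacher model in which the correction is too large for this approximation. They proved that online SGD still converges in a number of steps linear in the dimension, whatever the information exponent of the activation.

Their guarantee for large corrections requires exactly orthonormal pre-trained features. For correlated features it requires both a separation condition and a correction that is smaller by a factor $\sqrt k$. Pre-training need not produce either kind of geometry. This leads to our question:

> *Does low-rank fine-tuning work for every set of pre-trained features, and how does its cost grow with the width?*

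### 1.1 Problem formulation

The base model $x\mapsto\sum_{i=1}^k\lambda_i\sigma(\langle w_i,x\rangle)$ and a scale $\xi>0$ are known. Let $W$ be the matrix with rows $w_i\in\mathbb R^d$. For $c\in\{\pm1/\sqrt k\}^k$ and a unit vector $u$, define

$$f_{c,u}(x)=\sum_{i=1}^k\lambda_i\,\sigma\!\left(\frac{\langle w_i+\xi c_iu,\,x\rangle}{\sqrt{1+\xi^2/k}}\right).$$

The rows are normalized as in the analysis of [DC24, Appendix A.1]. The learner sees independent samples $(x,f_{c,u}(x))$ with $x\sim\mathcal N(0,I_d)$ and must find a unit vector $\hat u$ with $\langle\hat u,u\rangle^2\ge1-\varepsilon$. Given an accurate $\hat u$, fitting the teacher is a linear regression [DC24, Appendix C.2].

### 1.2 Our contributions

#### 1.2.1 Assumptions

We keep the three standing assumptions of [DC24]. We treat the ratio $\Lambda$ between the largest and smallest outer weights as a constant.

**Assumption 1 (Normalization).** $\|w_i\|=1$ and $1\le|\lambda_i|\le\Lambda$ for all $i$.

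**Assumption 2 (Orthogonality of perturbation).** The vector $u$ lies in $\mathrm{span}(W)^\perp$, which has dimension $D\ge2$.

**Assumption 3 (Random quantized $c$).** The vector $c$ is uniform on $\{\pm1/\sqrt k\}^k$.

Nothing is assumed about $\langle w_i,w_j\rangle$. Features may be linearly dependent or even repeated.

#### 1.2.2 Training algorithm

The algorithm is that of [DC24]. Draw $\hat c$ uniformly from $\{\pm1/\sqrt k\}^k$ and freeze it. Draw $u_0$ uniformly from the unit sphere of $\mathrm{span}(W)^\perp$. With a fresh sample $x_t$ at each step, set

$$u_{t+1}=\frac{u_t-\eta\,\Pi_t\nabla L(u_t;x_t)}{\|u_t-\eta\,\Pi_t\nabla L(u_t;x_t)\|},\qquad L(\hat u;x)=\big(f_{c,u}(x)-f_{\hat c,\hat u}(x)\big)^2,$$

where $\Pi_t$ projects onto $\mathrm{span}(W,u_t)^\perp$.

#### 1.2.3 Statement of results

**Arbitrary features.** Our main theorem removes the geometric hypotheses and improves the rate.

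**Theorem 1 (Informal, see Theorem 5).** For any features and any $\xi=O(\sqrt k)$, online SGD reaches $\langle u_T,u\rangle^2\ge1-\varepsilon$ in $T=\tilde O(dk^2/\varepsilon)$ steps. This holds with high probability over $c$ and the samples, and with constant probability over the initialization $(\hat c,u_0)$.

In the regimes treated by [DC24], and in some others, the guarantee holds with high probability over $\hat c$ as well. In general it does not (Appendix C.1), and the constant probability that our proof gives is very small.

**Orthonormal features.** For the usual activations, the width drops out.

**Theorem 2 (Informal, see Theorem 6).** For orthonormal features and activations such as ReLU, sigmoid and tanh, $\tilde O(d/\varepsilon)$ steps suffice at every scale $\xi>0$.

The table compares iteration counts, omitting logarithms.

| Features | Scale $\xi$ | [DC24] | This paper |
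|---|---|---|---|
| orthonormal | small multiple of $\sqrt k$ | $dk^4/\varepsilon^4$ | $dk^2/\varepsilon$ |
| orthonormal; ReLU, sigmoid or tanh | small multiple of $\sqrt k$ | $dk^3/\varepsilon^4$ | $d/\varepsilon$ |
| separated | $1$ | $dk^3/\varepsilon^4$ | $dk^2/\varepsilon$ |
| arbitrary | $O(\sqrt k)$ | no guarantee | $dk^2/\varepsilon$ |

**Optimality.** The exponent of $k$ in Theorem 1 is the correct one for this algorithm.

**Theorem 3 (Informal, see Theorem 7).** There is a base model with orthonormal features on which online SGD needs $\Omega(dk^2)$ steps, however its step sizes are chosen.

**Worst-case perturbations.** Dayi and Chen conjecture that fine-tuning stays tractable when $c$ is not random. For quantized $c$, we find that the answer depends on the features.

**Theorem 4 (Informal, see Theorems 6 and 8).** Let $\xi=\Theta(\sqrt k)$. For orthonormal features and a non-affine activation, $\tilde O(dk^3/\varepsilon)$ steps suffice for every $c$. For some ReLU network with separated features and some $c$, correlational statistical query (CSQ) algorithms need $e^{\Omega(d)}$ queries or tolerance $e^{-\Omega(k^{1/5})}$.

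### 1.3 Related work

**Parameter-efficient fine-tuning.** The closest work is [DC24], and our comparisons refer to its arXiv version. We take from it the model, the algorithm, the Hermite expansion of the population gradient, and the split of that expansion into even and odd parts. We know of no later improvement to its bounds.

Later analyses concern other models. Zhang, Liu and Chen [ZLC25] study gradient-based initialization of adapters. Nwemadji, Loureiro and Barbier [NLB26] treat a single neuron whose pre-trained weight is aligned with the target. Duranthon, Boncoraglio and Zdeborová [DBZ26] compute asymptotic errors for a rank-1 update of an attention layer. Boursier and Flammarion [BF26] study two-timescale fine-tuning of ReLU networks under an orthogonality assumption. Shou and Lei [SL26] train both factors on general losses and prove approximate stationarity rather than recovery.

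**GLMs and single-index regression.** Reducing spherical SGD to the overlap $\langle u_t,u\rangle$ follows Ben Arous, Gheissari and Jagannath [BGJ21]. The trade-off between drift and the loss caused by normalization also appears in [DNGL23], and it underlies both of our SGD bounds. The lower bounds of [BGJ21, BS26] concern the exponent of $d$, whereas ours concerns the width.

**PAC learning neural networks.** Our CSQ instance modifies the alternating planar network of Diakonikolas, Kane, Kontonis and Zarifis [DKKZ20]. In their instance the plane is hidden. Here it is known, and only $u$ is hidden. The counting argument is Szörényi's [Sz09].

### 1.4 Technical preliminaries

**Notation.** We write $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $a_-=\max(-a,0)$. The constant $C$ may change from line to line. It and the constants in $\lesssim$ depend only on the parameters fixed at the start of each theorem.

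**Hermite analysis.** Let $H_n$ be the orthonormal Hermite polynomials and $\mu_n(\phi)$ the coefficients of $\phi$. Standard Gaussians $g_1,g_2$ with correlation $m$ satisfy $\mathbb E[H_n(g_1)H_l(g_2)]=\mathbb 1\{n=l\}\,m^n$. A degree-$n$ polynomial $P$ of Gaussians satisfies $\|P\|_p\le(p-1)^{n/2}\|P\|_2$ for $p\ge2$ (hypercontractivity [O'D14]).

**Random signs.** Let $b,\hat b$ be independent and uniform on $\{\pm1\}^k$. We use three facts.

- **(F1)** For any matrix $E$, the form $b^\top Eb$ has mean $\operatorname{tr}E$ and variance at most $2\|E\|_F^2$. Also $\mathbb E(b^\top E\hat b)^2=\mathbb E\|Eb\|^2=\|E\|_F^2$.
- **(F2)** Suppose an event has probability at least $1/2$ under independent signs with mean $y\in[-1,1]^k$. Then its probability under uniform signs is at least $\frac14e^{-\|y\|^2}$. This classical change of measure follows from Cauchy–Schwarz, as the density has second moment $\prod_i(1+y_i^2)$.
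- **(F3)** If $Q\succeq0$ is nonzero and $\max_iQ_{ii}\le\tau\|Q\|_F$, then $\Pr[|b^\top Q\hat b|\le\gamma\|Q\|_F]=O(\gamma^{1/2}+\tau^{1/16})$.

Fact (F3) is obtained as in [DC24, Appendix A.3]. The normalized form has influences $(Q^2)_{ii}/\|Q\|_F^2\le\tau$. By [MOO05, Theorem 2.1], replacing the signs by Gaussians changes its distribution function by $O(\tau^{1/16})$. For Gaussians the probability is $O(\gamma^{1/2})$ by [CW01].

## 2 Main results

### 2.1 Assumptions on the activation function

**Assumption 4.** The activation $\sigma$ is nonconstant and locally Lipschitz, with $|\sigma'(a)|\le C_\sigma(1+|a|)^{C_\sigma}$ almost everywhere.

Up to null sets, this includes every activation allowed in [DC24], since their Hermite decay condition gives $\sum_n n\mu_n(\sigma)^2<\infty$ and hence absolute continuity. Assumptions 1, 2 and 4 are in force from now on. Assumption 3 is in force whenever we take a probability over $c$.

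### 2.2 Results for fine-tuning with online SGD

**Definition.** SGD *converges with overhead $R$* for $(c,\hat c)$ if there is a sign $\nu\in\{\pm1\}$ with the following property. For all $\beta,\varepsilon\in(0,1/2)$ there is a constant step size such that, from any $u_0$ with $\nu\langle u_0,u\rangle\ge\beta/\sqrt d$,

$$\Pr\big[\langle u_T,u\rangle^2\ge1-\varepsilon\big]\ge1-10\beta\qquad\text{for}\qquad T=\left\lceil\frac{10\,dR}{\beta^5\varepsilon}\log\frac{\sqrt d}{\beta^2\varepsilon}\right\rceil.$$

A random $u_0$ meets this condition with probability $1/2-O(\beta)$. Taking $\beta=1/\log d$ gives $T=\tilde O(dR/\varepsilon)$ and failure probability $o(1)$ over the samples. The step sizes we use do not depend on $c$, $\hat c$ or $u$.

**Theorem 5 (Arbitrary features).** Fix $\sigma$, $\Lambda$, $B\ge1$ and $\delta\in(0,1)$. There are positive constants $C,k_0,p_0,\bar\xi$ such that the following hold for all $k\ge k_0$, all $W,\lambda,u$, and all $0<\xi\le B\sqrt k$, with $R=Ck^2\log^Ck$.

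**(a)** For at least a $1-\delta$ fraction of $c$, SGD converges with overhead $R$ with probability at least $p_0$ over $\hat c$.

**(b)** SGD converges with overhead $R$ with probability at least $1-\delta$ over $(c,\hat c)$ in each of these cases:

1. $\xi\le\bar\xi k^{3/8}$;
2. $\xi\le\bar\xi\sqrt k$ and $\mu_1(\sigma)\ne0$;
3. $\xi\le\bar\xi\sqrt k$ and the features are orthonormal.

If $\mu_1(\sigma)\neq0$, the constants do not depend on $B$, so (a) holds for every $\xi>0$.

**Theorem 6 (Orthonormal features).** In the setting of Theorem 5, let the features be orthonormal.

**(a)** Suppose $\mu_1(\sigma)\ne0$, and either $\mu_2(\sigma)\ne0$ or $\sigma'$ is even. Then Theorem 5 holds with $R=C$.

**(b)** Suppose $\sigma$ is not affine. Then for every $c\in\{\pm1/\sqrt k\}^k$, SGD converges with overhead $Ck^3$ with probability at least $p_0$ over $\hat c$. Here the constants may depend on $B$.

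### 2.3 Lower bounds

**Theorem 7 (Online SGD).** Fix $\xi_0>0$. Let $\sigma=H_4$, $\lambda=\mathbf 1$, $\xi=\xi_0\sqrt k$ and $d\ge k^4$, with $k$ large and the features orthonormal. For every $c$ and all step sizes $\eta_t\ge0$ chosen before $x_t$ is seen,

$$\Pr_{\hat c,\,u_0,\,(x_t)}\Big[\max_{t\le T}\langle u_t,u\rangle^2>1/k\Big]\le\frac{C(T+1)}{dk^2}.$$

A correlational query of tolerance $\tau$ is a function $\phi$ with $\|\phi\|_2\le1$. It is answered by any number within $\tau$ of $\mathbb E[\phi f_{c,u}]$.

**Theorem 8 (Worst-case perturbations).** Fix $\xi_0>0$. Let $\sigma$ be ReLU, $k=2r^5$ for a large integer $r$, $d\ge2k$ and $\xi=\xi_0\sqrt k$. There exist $\lambda\in\{\pm1\}^k$, $c$, and features with $|\langle w_i,w_j\rangle|\le1-\log k/\sqrt k$ for $i\ne j$, such that $\|f_{c,u}\|_2\ge1$ for all $u$ and the following holds.

Consider an algorithm that knows $W,\lambda,c,\xi$ and makes at most $e^{d/C}$ correlational queries of tolerance at least $e^{-k^{1/5}/C}$. For some $u$ and some valid answers, it finds $\hat u$ with $\langle\hat u,u\rangle^2>3/4$ with probability at most $e^{-d/C}$. The same is true of finding $\hat f$ with $\|\hat f-f_{c,u}\|_2<1/2$.

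## 3 Technical overview

We first reduce convergence to a lower bound on the drift and an upper bound on the variance. Sections 3.2 and 3.3 state these bounds, and Section 3.4 deduces Theorems 5 and 6 from them. Section 3.5 proves the two lower bounds.

### 3.1 Reducing convergence to drift and variance bounds

Put $b=\sqrt k\,c$, $\hat b=\sqrt k\,\hat c$, $\theta=\xi^2/(k+\xi^2)$ and $\rho=1-\theta$. Let

$$F_b(z,t)=\sum_i\lambda_i\sigma\big(\sqrt\rho\,z_i+\sqrt\theta\,b_it\big),$$

and let $F_b'$ denote its derivative in $t$. At an iterate $\hat u$, write $m=\langle\hat u,u\rangle$, $z=Wx$, $g=\langle u,x\rangle$ and $\hat g=\langle\hat u,x\rangle$. Let $\Pi$ project onto $\mathrm{span}(W,\hat u)^\perp$. The negative projected gradient is $\zeta\,\Pi x$, where

$$\zeta=2\big(F_b(z,g)-F_{\hat b}(z,\hat g)\big)F'_{\hat b}(z,\hat g).$$

Write $u=m\hat u+\sqrt{1-m^2}\,u'$ with $u'$ a unit vector in the range of $\Pi$, and let $g'=\langle u',x\rangle$. Define

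$$h(m)=2\,\mathbb E\big[F_b'(z,g)F'_{\hat b}(z,\hat g)\big],\qquad V=\sup_m\mathbb E\big[\zeta^2(1+g'^2)\big].$$

Then

$$\mathbb E\langle\zeta\Pi x,u\rangle=h(m)(1-m^2),\qquad\mathbb E\langle\zeta\Pi x,u\rangle^2\le V,\qquad\mathbb E\|\zeta\Pi x\|^2\le dV.\tag{1}$$

The first relation is Gaussian integration by parts in $g'$. The last holds because the part of $\Pi x$ orthogonal to $u'$ is independent of $\zeta$.

**Condition 1 (Drift).** For some sign $\nu$ and some $S>0$, we have $\nu h(\nu m)\ge Sm$ on $[0,1]$.

**Condition 2 (Variance).** $V\le RS^2$, where $R\ge1$.

**Theorem 9.** Under Conditions 1 and 2, SGD converges with overhead $R$, using the step size $\eta=\beta^5\varepsilon/(5dRS)$.

Appendix B proves this with the potential $1/m-1$. The drift condition in [DC24] asks for a constant lower bound on $h$. Ours also uses the part of $h$ that is linear in $m$, which can be much larger.

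### 3.2 Gradient bounds under arbitrary features

Let $\kappa_n=\mu_n(\sigma')^2=(n+1)\mu_{n+1}(\sigma)^2$, so that $\sum_n\kappa_n<\infty$. Let $q$ be the least index with $\kappa_q>0$. With the convention $0^0=1$, define

$$Q_s=\big(\lambda_i\lambda_j\langle w_i,w_j\rangle^s\big)_{i,j},\qquad N_s=\|Q_s\|_F.$$

Each $Q_s$ is positive semidefinite. The sequence $N_s$ is nonincreasing, and the diagonal entries give $N_s\ge\max(\sqrt k,\,N_0/\sqrt k)$.

The Hermite expansion gives

$$h(m)=2\theta\sum_{i,j}\lambda_i\lambda_jb_i\hat b_j\sum_n\kappa_n\big(\rho\langle w_i,w_j\rangle+\theta b_i\hat b_jm\big)^n.$$

Expanding the power, which preserves absolute convergence, recovers the formula of [DC24]:

$$h=2\theta(X+Y),\qquad X(m)=\sum_s\alpha_s(m)\,b^\top Q_s\hat b,\qquad Y(m)=\sum_s\tilde\alpha_s(m)\,\mathbf 1^\top Q_s\mathbf 1.$$

Here $\alpha_s(m)$ is the sum of $\binom{s+l}{s}\kappa_{s+l}\rho^s(\theta m)^l$ over even $l\ge0$, and $\tilde\alpha_s(m)$ is the same sum over odd $l$. Both are nonnegative and nondecreasing on $[0,1]$. On that interval,

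$$\alpha_q(m)\ge a_0:=\kappa_q(1+B^2)^{-q},\qquad\sum_{s\ge n}\alpha_s(1)\le\sum_{j\ge n}\kappa_j\quad\text{for all }n.\tag{2}$$

The function $Y$ is odd and deterministic. It satisfies $Y(m)\ge\theta Jm$ on $[0,1]$, where

$$J=\sum_s(s+1)\kappa_{s+1}\rho^s\,\mathbf 1^\top Q_s\mathbf 1\ge0.$$

The drift we aim for is $S_*=\theta(N_q+\theta J)$.

The difficulty is the even function $X$. For general features it mixes infinitely many random bilinear forms of different sizes, so it can change sign. We show that the leading forms are all positive at once with a probability independent of $k$ and $W$. To do so, we build from the $Q_s$ a single matrix $\Gamma$ such that biasing $\hat b$ towards $\Gamma b$ increases every leading form. The bias has bounded norm, so (F2) applies.

**Lemma 1.** In the setting of Theorem 5, there is a constant $p_1>0$ such that, for at least a $1-\delta$ fraction of $b$,

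$$\Pr_{\hat b}\big[X(m)\ge N_q\text{ for all }m\in[0,1]\big]\ge p_1.$$

On this event, Condition 1 holds with $S=S_*$.

**Lemma 2.** In each case of Theorem 5(b), Condition 1 holds with $S=S_*/C$ with probability at least $1-\delta$.

The proofs are in Appendices A.1 and A.2.

### 3.3 Variance bounds

In this subsection, $\|\cdot\|_4$ is the $L^4$ norm over $z$.

**Lemma 3.** Suppose $\|F_e'(\cdot,t)\|_4^2\le A(1+|t|)^C$ for both $e\in\{b,\hat b\}$ and all $t$. Then $V\lesssim A^2$.

Call $e\in\{\pm1\}^k$ *typical* if $e^\top Q_se\le k^{3/2}$ for all $s<q$. By Markov's inequality, a uniform $e$ is atypical with probability at most $q\Lambda^2/\sqrt k$.

**Lemma 4.** If $e$ is typical, then $\|F'_e(\cdot,t)\|_4^2\lesssim S_*\,k\log^Ck\cdot(1+|t|)^C$.

So whenever the features make the noise large, they make the drift large too. The link is Vybíral's strengthening of the Schur product theorem [Vy20]. Both lemmas are proved in Appendix A.3.

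### 3.4 Putting everything together

*Proof of Theorem 5.* Apply Lemma 1 or Lemma 2 with $\delta/2$ in place of $\delta$. Take $k_0$ so large that atypical vectors have probability at most $\min(\delta,p_1)/2$, and set $p_0=p_1/2$. For typical $b,\hat b$, Lemmas 3 and 4 give $V\lesssim S_*^2k^2\log^Ck$. Theorem 9 now applies. The parameter $B$ enters only through $a_0$ and through the terms $s<q$ in the proof of Lemma 4, so it plays no role when $q=0$. ∎

*Proof of Theorem 6(a).* Here $q=0$ and $N_0\ge k$. The $z_i$ are independent, so for any signs $e$,

$$\Big\|\sum_i\lambda_ie_i\phi(z_i)\Big\|_4^2\lesssim\mu_0(\phi)^2\langle\lambda,e\rangle^2+k\|\phi\|_4^2.$$

Apply this to the two sums in the decomposition (3) of Appendix A.3. If $\sigma'$ is even, then $\mu_0(\phi_t^-)=0$. If $\mu_2(\sigma)\ne0$, then $\langle\lambda,\mathbf 1\rangle^2\le J/\kappa_1$, and (4) bounds $\mu_0(\phi_t^-)$. In both cases,

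$$\|F'_e(\cdot,t)\|_4^2\lesssim\theta\big(k+\langle\lambda,e\rangle^2+\theta J\big)(1+|t|)^C.$$

For a large enough constant $C$, we have $\langle\lambda,e\rangle^2\le Ck$ except with probability $\min(\delta,p_1)/2$. Use this event in place of typicality in the previous proof. Lemma 3 then gives $V\lesssim S_*^2$. ∎

*Proof of Theorem 6(b).* Now $Q_0=\lambda\lambda^\top$, and $Q_s=Q_1=\operatorname{diag}(\lambda_i^2)$ for $s\ge1$. Choose a sign $\iota$ with $\iota\langle\lambda,b\rangle\ge0$, and give $\hat b$ independent entries with mean

$$y=6\Lambda^2\,b/\sqrt k+3\iota\lambda/\|\lambda\|.$$

We have $\|y\|\le9\Lambda^2$, and $\|y\|_\infty\le1$ for large $k$.

Under this law, $\iota\langle\lambda,\hat b\rangle$ has mean at least $3\|\lambda\|$ and standard deviation at most $\|\lambda\|$. Likewise, $b^\top Q_1\hat b$ has mean at least $3\Lambda^2\sqrt k$ and standard deviation at most $\Lambda^2\sqrt k$. By Chebyshev's inequality and (F2), a uniform $\hat b$ satisfies both $b^\top Q_0\hat b\ge0$ and $b^\top Q_1\hat b\ge\sqrt k$ with constant probability.

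Since $\kappa_s>0$ for some $s\ge1$, Condition 1 then holds with $S\asymp\theta\sqrt k$. By the triangle inequality, Lemma 3 applies with $A\asymp\theta k^2$. Thus $V\lesssim k^3S^2$, and Theorem 9 applies. ∎

### 3.5 Proofs of the lower bounds

*Proof of Theorem 7.* Divide $\zeta$ and $h$ by $k^2$ and multiply the step sizes by $k^2$. This leaves the iterates unchanged. We bound the expected increase of $m^4$ in one step from a point with $m^2\le1/k$.

**Signal.** With $K=\langle b,\hat b\rangle$, the expansion of $h$ reads

$$h(m)=8\theta k^{-2}\big(\rho^3K+3\rho^2\theta km+3\rho\theta^2Km^2+\theta^3k^2m^3\big).$$

Hence $h(m)^2\lesssim(k+K^2)/k^4$.

**Noise.** The mean of $F_b(z,t)$ over $z$ is $k\theta^2H_4(t)$. Given $t$, the remainder is a sum of $k$ independent centered terms, and the same is true of its derivative. By hypercontractivity,

$$\zeta=2\theta^4\big(H_4(g)-H_4(\hat g)\big)H_4'(\hat g)+O_{L^2}(k^{-1/2}).$$

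The $L^2$ norm of the main term is continuous in $m$ and positive at $m=0$. So $\|\zeta\|_2\asymp1$, and each fixed moment of the polynomial $\zeta$ is bounded. The Paley–Zygmund inequality gives $\Pr[|\zeta|\ge1/C]\ge1/C$.

**One step.** The new overlap is $m'=m\cos\varphi+\omega\sin\varphi$, where

$$\tan\varphi=\eta|\zeta|\,\|\Pi x\|,\qquad\omega=\operatorname{sign}(\zeta)\,\langle\Pi x,u\rangle/\|\Pi x\|.$$

We have $\mathbb E\omega^4\lesssim d^{-2}$. Put $v=\min(1,\eta\sqrt d)$. Since $\|\Pi x\|^2\ge d/4$ with probability $1-o(1)$, we also have $\mathbb E\sin^2\varphi\gtrsim v^2$.

The inequalities $(a+a')^4\le a^4+4a^3a'+8a^2a'^2+3a'^4$ and $8m^2\omega^2\le m^4/2+32\omega^4$ give

$$m'^4-m^4\le-\tfrac12m^4\sin^2\varphi+4m^3\omega\cos^3\varphi\sin\varphi+35\omega^4.$$

We claim that

$$\big|\mathbb E[\omega\cos^3\varphi\sin\varphi]\big|\le\big(v|h(m)|+Cv^2\big)/\sqrt d.$$

If $v=1$, this follows from $\mathbb E|\omega|\lesssim d^{-1/2}$. If $v<1$, use $|\cos^3\varphi\sin\varphi-\tan\varphi|\le2\tan^3\varphi$. By (1), $\mathbb E[\omega\tan\varphi]=\eta h(m)(1-m^2)$, and Hölder's inequality gives $\mathbb E[|\omega|\tan^3\varphi]\lesssim v^3/\sqrt d$. This proves the claim.

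By Young's inequality,

$$\mathbb E[m'^4]-m^4\le-\frac{v^2m^4}{C}+\frac{4|m|^3(v|h|+Cv^2)}{\sqrt d}+\frac C{d^2}\le C\Big(\frac{m^2h^2}{d}+\frac1{d^2}\Big)\le\frac{C(1+K^2/k)}{dk^4}.$$

**Conclusion.** Stop the process when $m_t^2$ first exceeds $1/k$. Since $\mathbb EK^2=k$ and $\mathbb Em_0^4\lesssim d^{-2}$, the stopped value of $m_T^4$ has expectation at most $C(T+1)/(dk^4)$. Markov's inequality at level $k^{-2}$ finishes the proof. ∎

*Proof of Theorem 8.* **Construction.** Take $r^4$ mutually orthogonal three-dimensional subspaces. In each one, place the $2r$ neurons

$$w_j=\tfrac1{\sqrt2}\big(1,\ \cos(\pi j/r),\ \sin(\pi j/r)\big),\qquad\lambda_j=(-1)^j,\qquad0\le j<2r.$$

Let $b=\mathbf 1$ and write $f_u=f_{c,u}$. Distinct features have inner product in $[0,\cos^2(\pi/2r)]\subseteq[0,1-r^{-2}]$. This gives the stated separation for large $r$.

**Correlations.** The entries of $w_j^{\otimes s}$ are trigonometric polynomials of degree at most $s$ in $\pi j/r$. Their alternating sums therefore vanish for $s<r$, so $\mathbf 1^\top Q_s\mathbf 1=0$ for these $s$. If $m=\langle u,u'\rangle$ satisfies $|m|\le1/2$, then

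$$|\langle f_u,f_{u'}\rangle|=\Big|\sum_{n\ge r}\mu_n(\sigma)^2\sum_{s\le n}\binom ns\rho^s(\theta m)^{n-s}\,\mathbf 1^\top Q_s\mathbf 1\Big|\le k^2e^{-\theta r/2}=:\chi.$$

**Norms.** The teacher's unit weights $v_i$ have pairwise inner products in $[0,1-\rho/r^2]$. Hence $\|\sum_i\lambda_iv_i^{\otimes n}\|^2\ge k/2$ for $n\ge n_0=r^2\log(2k)/\rho$. For ReLU, $\mu_n(\sigma)^2\asymp n^{-5/2}$ at even $n\ge2$. So $\|f_u\|_2^2\gtrsim kn_0^{-3/2}$, which tends to infinity with $r$. Also $\|f_u\|_2\le k$.

**Counting.** Since $D\ge d/2$, there is a set $\mathcal U$ of $e^{\Omega(d)}$ unit vectors in $\mathrm{span}(W)^\perp$ whose pairwise inner products are at most $1/2$ in absolute value. For suitable $C$, the tolerance satisfies $\tau^2\ge2\chi$.

Suppose a query has correlation larger than $\tau$ in absolute value with $N$ of these teachers. Summing those teachers with the appropriate signs gives $N^2\tau^2\le Nk^2+N^2\chi$, so $N\le e^{\theta r/2}$.

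Let the oracle answer $0$ whenever that is valid. Along the all-zero transcript, each query rules out at most $e^{\theta r/2}$ teachers. The output is accurate for at most one teacher, because the lines spanned by $\mathcal U$ are at least $60^\circ$ apart and $\|f_u-f_{u'}\|_2\ge1$. For $u$ uniform in $\mathcal U$, the success probability is thus at most $(e^{d/C+\theta r/2}+1)/|\mathcal U|$. Since $r=o(d)$, this is at most $e^{-d/C}$ for large $C$. ∎

## 4 Outlook

In the model of [DC24], a random perturbation can be learned from any pre-trained features, and $dk^2$ is the exact worst-case cost of online SGD at constant accuracy, up to logarithms. For adversarial perturbations, the geometry of the features does matter.

Several questions remain. We have not removed the quantization of $c$ or the orthogonality of $u$, and we do not analyze joint training of $\hat c$ and $\hat u$. The factor $d/\varepsilon$ is necessary under label noise (Appendix C.2), but we do not show that the product $dk^2/\varepsilon$ is. Theorem 8 leaves open whether non-correlational algorithms can handle every perturbation.

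## A Deferred proofs from Section 3

### A.1 Simultaneous positivity of bilinear forms

We begin with a small-ball estimate.

**Lemma 5.** Let $A\succeq0$ be nonzero with $\max_iA_{ii}\le\tau\operatorname{tr}A$. For $\gamma>0$,

$$\Pr[b^\top Ab\le\gamma\operatorname{tr}A]\le2\sqrt\gamma+\tau/\gamma^2.$$

*Proof.* Normalize so that $\operatorname{tr}A=1$, and let $y\sim\mathcal N(0,A/\gamma)$. Averaging $e^{\mathrm i\langle y,b\rangle}$ in the two possible orders gives

$$\mathbb Ee^{-b^\top Ab/(2\gamma)}=\mathbb E\prod_i\cos y_i.$$

If $\|y\|_\infty\le\pi/2$, the product is at most $e^{-\|y\|^2/2}$. This function has mean $\det(I+A/\gamma)^{-1/2}\le\sqrt\gamma$. The complementary event has probability at most $(2/\pi)^4\sum_i3A_{ii}^2/\gamma^2\le\tau/(2\gamma^2)$. Markov's inequality costs a further factor $e^{1/2}<2$. ∎

The next lemma produces one direction that is favorable for several forms at once.

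**Lemma 6.** Let $P_0,\dots,P_n\succeq0$ have unit Frobenius norm and diagonal entries at most $\tau$. For $L\ge1$, put $M=\sum_sP_s$ and $\Gamma=LM(I+LM)^{-1}$. Then for each $s$ and each $\gamma\in(0,1)$,

$$\Pr\big[b^\top P_s\Gamma b<\gamma/8\big]\le2\sqrt\gamma+\frac{16/L+4(n+1)\tau}{\gamma^2}.$$

*Proof.* Write $P=P_s$ and $a=\operatorname{tr}(P\Gamma)$. Inversion reverses the semidefinite order, so

$$\Gamma=I-(I+LM)^{-1}\succeq I-(I+P)^{-1}\succeq P/2.$$

Hence $a\ge1/2$.

Split $P\Gamma=A+E$, with $A=\Gamma P\Gamma\succeq0$ and $E=(I-\Gamma)P\Gamma$. Since $0\preceq\Gamma\preceq I$, we have $\operatorname{tr}E=\operatorname{tr}(P\Gamma(I-\Gamma))\ge0$, and so $\operatorname{tr}A\le a$. Using $P\preceq M$ and $x/(1+Lx)^2\le1/(4L)$ for $x\ge0$,

$$\|E\|_F^2\le\|(I-\Gamma)P^{1/2}\|_{\rm op}^2\,\|P^{1/2}\Gamma\|_F^2\le\|(I-\Gamma)M(I-\Gamma)\|_{\rm op}\operatorname{tr}A\le\frac a{4L}.$$

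By (F1) and Chebyshev's inequality, $b^\top Eb\ge\operatorname{tr}E-\gamma a/4$ except with probability $16/(L\gamma^2)$.

If $\operatorname{tr}E\ge a/2$, this already gives $b^\top P\Gamma b\ge\gamma a/4\ge\gamma/8$. Otherwise $\operatorname{tr}A\ge a/2\ge1/4$. Since $\Gamma$ commutes with $M$, we have $A\preceq\Gamma M\Gamma\preceq M$, so $A_{ii}\le4(n+1)\tau\operatorname{tr}A$. Lemma 5 then gives $b^\top Ab\ge\gamma a/2$ except with probability $2\sqrt\gamma+4(n+1)\tau/\gamma^2$. Again $b^\top P\Gamma b\ge\gamma a/4$. ∎

*Proof of Lemma 1.* **Constants.** Set $\gamma=(\delta/20)^2$. Choose $n\ge q$ with $\sum_{j>n}\kappa_j\le\delta\gamma a_0/400$, and set $\gamma'=\gamma/(n+1)^2$. We apply Lemma 6 to $P_s=Q_s/N_s$ for $s\le n$, with $\tau=\Lambda^2/\sqrt k$. Take $L$ and $k_0$ so large that the second term of its bound, evaluated at $\gamma'$, is at most $\delta/(10(n+2))$.

Put $y=\Gamma b$. Define weights $\omega_s=1/N_s$ for $s\le n$ and $\omega_s=\alpha_s(1)/N_q$ for $s>n$.

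**Good vectors $b$.** We claim that for a constant $C_1$, the following hold together with probability at least $1-\delta$:

1. $b^\top Q_qy\ge\gamma N_q/8$, and $b^\top Q_sy\ge\gamma'N_s/8$ for all $s\le n$;
2. $\sum_{s>n}\alpha_s(1)(b^\top Q_sy)_-\le\gamma a_0N_q/16$;
3. $\sum_s\omega_s\|Q_sb\|\le C_1$, $\ \|y\|^2\le C_1$, and $\sum_iy_i^4\le C_1/\sqrt k$.

By Lemma 6, item 1 fails with probability at most $3\delta/10$.

For item 2, the form $b^\top Q_s\Gamma b$ has nonnegative mean. So (F1) gives $\mathbb E(b^\top Q_sy)_-\le\sqrt2N_s\le\sqrt2N_q$ for $s>n$. By (2), the choice of $n$ and Markov's inequality, item 2 fails with probability at most $\delta/10$.

Item 3 follows from Markov's inequality and the estimates

$$\mathbb E\sum_s\omega_s\|Q_sb\|\le n+1+\sum_j\kappa_j,\qquad\mathbb E\|y\|^2=\operatorname{tr}\Gamma^2\le L^2(n+1)^2,$$

$$\mathbb E\sum_iy_i^4\le3\sum_i(\Gamma^2)_{ii}^2\le3L(n+1)\tau\operatorname{tr}\Gamma^2.$$

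The last one uses $\Gamma^2\preceq LM$.

**Biasing $\hat b$.** Fix a good $b$ and a large constant $t\ge16C_1/\gamma'$. After enlarging $k_0$, item 3 gives $t\|y\|_\infty\le1$. Draw $\hat b$ with independent entries of mean $ty$, and put $Z_s=b^\top Q_s(\hat b-ty)$. Then $\mathbb E|Z_s|\le\|Q_sb\|$, so $\sum_s\omega_s|Z_s|\le2C_1$ with probability at least $1/2$.

On that event, $b^\top Q_s\hat b\ge(t\gamma'/8-2C_1)N_s\ge0$ for every $s\le n$. Among these terms of $X$, keep only $s=q$. For all $m\in[0,1]$,

$$\frac{X(m)}{N_q}\ge a_0\Big(\frac{t\gamma}8-2C_1\Big)-\frac{t\gamma a_0}{16}-2C_1.$$

The right side is at least $1$ when the constant $t$ is large enough. By (F2), the lemma holds with $p_1=\frac14e^{-t^2C_1}$. ∎

### A.2 Regimes with high probability

*Proof of Lemma 2.* Since $X$ is even and $Y$ is odd, $\nu h(\nu m)=2\theta(\nu X(m)+Y(m))$. In all three cases $\theta\le\bar\xi^2$, which we take to be at most $1/2$.

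**Cases 1 and 2.** We have $X(0)=b^\top Q\hat b$, where $Q=\sum_s\alpha_s(0)Q_s\succeq a_0Q_q$. The diagonal of $Q$ is proportional to $(\lambda_i^2)$, so (F3) applies with $\tau=\Lambda^2/\sqrt k$. For a small constant $\gamma$ and large $k$, it gives $|X(0)|\ge\gamma a_0N_q$ except with probability $\delta/2$.

Next, $\sum_s(\alpha_s(1)-\alpha_s(0))\le\sum_j\kappa_j(1-\rho^j)$, and $\alpha_s(1)-\alpha_s(0)\lesssim\theta^2$ for each $s<q$. Using (F1) and $N_s\le\sqrt kN_q$,

$$\mathbb E\sup_{m\in[0,1]}|X(m)-X(0)|\le\sum_s\big(\alpha_s(1)-\alpha_s(0)\big)N_s\le N_q\Big(\sum_j\kappa_j(1-\rho^j)+Cq\,\theta^2\sqrt k\Big).$$

The first term in the bracket tends to $0$ with $\bar\xi$, by dominated convergence. The second is at most $Cq\bar\xi^4$ in case 1 and is zero in case 2. So for small $\bar\xi$, the supremum is at most $\gamma a_0N_q/2$ except with probability $\delta/2$. Taking $\nu=\operatorname{sign}X(0)$ gives $\nu X\ge\gamma a_0N_q/2$ on $[0,1]$, as needed.

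**Case 3.** By case 2, we may assume $q\ge1$. Here $Q_s=Q_1$ for all $s\ge1$. Let $\nu=\operatorname{sign}(b^\top Q_1\hat b)$. By (F3), the terms $s\ge1$ contribute at least $\gamma a_0N_q$ to $\nu X(m)$, except with probability $\delta/2$.

As in [DC24], we absorb the term $s=0$ into the odd part. Since $\kappa_0=0$, comparing coefficients gives

$$\alpha_0(m)\le\frac{\theta}{2\rho}\tilde\alpha_1(m)\le\frac{\bar\xi^2}2\tilde\alpha_1(m)\quad\text{on }[0,1].$$

By Chebyshev's inequality, $\bar\xi^2|b^\top Q_0\hat b|\le\|\lambda\|^2=\mathbf 1^\top Q_1\mathbf 1$ except with probability $\bar\xi^4\le\delta/2$. Then $\nu X+Y\ge\gamma a_0N_q+Y/2$ on $[0,1]$. ∎

### A.3 Upper bounds on the variance

*Proof of Lemma 3.* Condition on $(\hat g,g')$, which is independent of $z$. Since $F_b(z,0)=F_{\hat b}(z,0)$, the residual equals

$$\int_0^gF_b'(z,t)\,dt-\int_0^{\hat g}F'_{\hat b}(z,t)\,dt.$$

By Minkowski's inequality, its $L^4$ norm over $z$ is at most $C\sqrt A(1+|g|+|\hat g|)^C$. Cauchy–Schwarz then gives $\mathbb E_z\zeta^2\lesssim A^2(1+|g|+|\hat g|)^C$. Multiply by $1+g'^2$ and take expectations. ∎

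**Lemma 7.** Suppose $|\phi(a)|\le K(1+|a|)^{C_\sigma}$. For every $e\in\{\pm1\}^k$,

$$\Big\|\sum_i\lambda_ie_i\phi(z_i)\Big\|_4^2\lesssim\sum_{s<q}\mu_s(\phi)^2\,e^\top Q_se+K^2kN_q\log^Ck.$$

*Proof.* Assume $K=1$, and write $\phi=\sum_{s<2q}\mu_s(\phi)H_s+\tilde\phi$. The first part contributes a polynomial of bounded degree. By hypercontractivity, its squared $L^4$ norm is at most $C\sum_{s<2q}\mu_s(\phi)^2e^\top Q_se$. For $s\ge q$ we have $e^\top Q_se\le kN_q$.

Now let $U=\sum_i\lambda_ie_i\tilde\phi(z_i)$. The function $\tilde\phi$ has polynomial growth and no Hermite components below degree $2q$. Since $|\lambda_i|\ge1$,

$$\mathbb EU^2\lesssim\sum_{i,j}|\lambda_i\lambda_j|\langle w_i,w_j\rangle^{2q}\le N_q^2.$$

When $\max_i|z_i|\le5\sqrt{\log k}$, we have $|U|\lesssim k\log^Ck$. The complementary event has probability at most $2k^{-11}$ and $\|U\|_8\lesssim k$, so it contributes $O(1)$ to $\mathbb EU^4$. Therefore $\mathbb EU^4\lesssim k^2N_q^2\log^Ck$. ∎

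*Proof of Lemma 4.* Define $\phi_t^\pm(a)=\frac12\big[\sigma'(\sqrt\rho\,a+\sqrt\theta\,t)\pm\sigma'(\sqrt\rho\,a-\sqrt\theta\,t)\big]$. Then

$$F_e'(z,t)=\sqrt\theta\Big(\sum_i\lambda_ie_i\phi_t^+(z_i)+\sum_i\lambda_i\phi_t^-(z_i)\Big).\tag{3}$$

Apply Lemma 7 to both sums, with $K=C(1+|t|)^C$. In the first sum, typicality gives $e^\top Q_se\le k^{3/2}\le kN_q$ for $s<q$. It remains to show, for each $s<q$, that

$$\mu_s(\phi_t^-)^2\,\mathbf 1^\top Q_s\mathbf 1\lesssim k\theta J(1+|t|)^C.$$

First, for each fixed $s\ge0$,

$$|\mu_s(\phi_t^-)|\lesssim\sqrt\theta\,(1+|t|)^C.\tag{4}$$

For $\theta\ge1/2$, this follows from the growth bound on $\sigma'$. For $\theta<1/2$, let $\psi_s(a)=\mathbb E[\sigma'(\sqrt\rho\,z_1+a)H_s(z_1)]$. Moving the shift onto the Gaussian density shows that $\psi_s'=\sqrt{(s+1)/\rho}\;\psi_{s+1}$, which has polynomial growth. Since $2\mu_s(\phi^-_t)=\psi_s(\sqrt\theta t)-\psi_s(-\sqrt\theta t)$, the mean value theorem gives (4).

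Second, the function $t\mapsto\mu_s(\phi_t^-)$ is continuous and odd. For odd $l$, its $l$-th Hermite coefficient is a multiple of $\mu_{s+l}(\sigma')$. If all of these vanish, the function is zero and we are done. Otherwise, take the least $j\ge0$ with $\kappa_{s+2j+1}>0$. This $j$ depends only on $\sigma$ and $s$. As $\rho\ge1/(1+B^2)$, we get $J\gtrsim\mathbf 1^\top Q_{s+2j}\mathbf 1$.

Finally, we use the inequality of [Vy20], whose short proof we include. Let $G=WW^\top$, and write $G^{\circ j}$ as the Gram matrix of unit vectors $a_1,\dots,a_k\in\mathbb R^k$. For any $y\in\mathbb R^k$, comparing the Frobenius norm with the trace gives

$$y^\top G^{\circ2j}y=\Big\|\sum_iy_ia_ia_i^\top\Big\|_F^2\ge\frac1k\Big(\sum_iy_i\Big)^2.$$

Thus $G^{\circ2j}\succeq\mathbf 1\mathbf 1^\top/k$. The Schur product theorem yields $Q_{s+2j}=Q_s\circ G^{\circ2j}\succeq Q_s/k$. Hence $\mathbf 1^\top Q_s\mathbf 1\lesssim kJ$, which together with (4) completes the proof. ∎

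## B Finite-sample analysis

*Proof of Theorem 9.* Let $m_t=\nu\langle u_t,u\rangle$ and $\ell=\beta^2/\sqrt d$. Define

$$\Psi_t=\frac1{\max(m_t,\ell)}-1\ge0,\qquad\tau=\min\{t:m_t\le\ell\}.$$

**A pointwise inequality.** Consider a step from $m=m_t>\ell$. Put $\Delta=\nu\eta\langle\zeta\Pi x,u\rangle$ and $\Xi=\eta^2\|\zeta\Pi x\|^2$. The gradient is orthogonal to $u_t$, so $m_{t+1}=(m+\Delta)/\sqrt{1+\Xi}$. We claim that

$$\Psi_{t+1}+1\le\frac1m-\frac\Delta{m^2}+\frac{4\Delta^2}{m\ell^2}+\frac\Xi m.\tag{5}$$

If $\Delta\ge-m/2$, this follows from $\sqrt{1+\Xi}\le1+\Xi/2$ and the identity

$$\frac1{m+\Delta}=\frac1m-\frac\Delta{m^2}+\frac{\Delta^2}{m^2(m+\Delta)}.$$

If $\Delta<-m/2$, every term on the right of (5) is nonnegative, and the third alone is at least $1/\ell$.

**Contraction.** Let $a=\eta S=\beta^5\varepsilon/(5dR)<1$. By (1) and Condition 1, $\mathbb E\Delta/m^2\ge a(1-m^2)/m\ge a\Psi_t$. By (1) and Condition 2, the last two terms of (5) have expectation at most

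$$\frac{5d\eta^2V}{\beta^4m}\le a\beta\varepsilon(1+\Psi_t).$$

So on the event $\{\tau>t\}$,

$$\mathbb E[\Psi_{t+1}\mid u_0,\dots,u_t]\le(1-a/2)\Psi_t+a\beta\varepsilon.\tag{6}$$

**Staying above $\ell$.** We have $\Psi_0\le\sqrt d/\beta$ and $T=\lceil(2/a)\log(\sqrt d/(\beta^2\varepsilon))\rceil$. In particular $aT\le2\sqrt d/(\beta^2\varepsilon)$, so (6) gives

$$\mathbb E\Psi_{T\wedge\tau}\le\Psi_0+aT\beta\varepsilon\le3\sqrt d/\beta.$$

Since $\Psi_\tau=1/\ell-1\ge3\sqrt d/(4\beta^2)$, it follows that $\Pr[\tau\le T]\le4\beta$.

**Accuracy.** Iterating (6) gives

$$\mathbb E\big[\Psi_T\mathbb 1\{\tau>T\}\big]\le e^{-aT/2}\Psi_0+2\beta\varepsilon\le3\beta\varepsilon.$$

On $\{\tau>T\}$ we have $1-m_T^2\le2\Psi_T$. By Markov's inequality, $\Pr[\tau>T,\ m_T^2<1-\varepsilon]\le6\beta$. The total failure probability is at most $10\beta$. ∎

## C Additional details

### C.1 Spurious stationary points for a constant fraction of $\hat c$

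Let $\sigma=H_3$ and $\xi=\sqrt k$ with $k$ even. Let $w_{2i-1}=w_{2i}$ be the $i$-th basis vector, and let $\lambda_{2i-1}=-\lambda_{2i}=1$. Then $Y\equiv0$. With $y_i=b_{2i-1}-b_{2i}$, and $\hat y_i$ defined in the same way,

$$X(m)=3\rho^2\sum_iy_i\hat y_i+3\theta^2m^2\Big(\sum_iy_i\Big)\Big(\sum_i\hat y_i\Big).$$

After division by $\sqrt k$, the three sums converge jointly to independent centered Gaussians. So with probability tending to $1/2$, the two terms have opposite signs, and $h$ vanishes at $\pm m_*$ with $m_*$ of order $k^{-1/4}$. The population gradient flow started between these points stays between them. Hence Lemma 2 does not extend to all features and scales.

### C.2 Label noise and the dependence on $\varepsilon$

Suppose each label carries independent $\mathcal N(0,\theta k)$ noise. This leaves $h$ unchanged and adds $O(\theta kA)$ to the bound of Lemma 3. Every value of $A$ used above satisfies $A\gtrsim\theta k$, so Theorems 5 and 6 still hold.

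In this setting, the rate in Theorem 6(a) is optimal among all algorithms, up to logarithms, when $D\asymp d$. Take $\sigma=\tanh$, orthonormal features, and any $b$ with $\langle\lambda,b\rangle^2\lesssim k$. Since $\mu_0(\phi_t^-)=0$, the proof of Theorem 6(a) gives $\mathbb E[F_b'^2]\lesssim\theta k$. Expanding $F_b$ in Hermite polynomials of $t$ and using $1-m^l\le l(1-m)$,

$$\|f_{c,u}-f_{c,u'}\|_2^2\le\mathbb E[F_b'^2]\,\|u-u'\|^2.$$

The Kullback–Leibler divergence per sample is therefore $O(\|u-u'\|^2)$. For small $\varepsilon$ and large $D$, apply Fano's inequality to $e^{\Omega(D)}$ unit vectors whose pairwise distances lie in $[4\sqrt\varepsilon,C\sqrt\varepsilon]$. It shows that any constant success probability requires $\Omega(D/\varepsilon)$ samples.
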